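# A Short Proof of the Generality of Circular Noise Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny and Gambs proved that, when the possible locations of a user form a disk, any noise function satisfying ℓ-privacy can be replaced by a circular one with the same privacy guarantee and the same expected loss, for any loss that depends only on distance. We give a short, self-contained proof of the complete statement. This includes the requirement that the new density be bounded and, in each bounded region, continuous outside finitely many analytic curves. The construction is the known average over rotations, and what we simplify is its verification. Privacy is checked on events, so no pointwise characterization of privacy is needed. Continuity follows from a countability argument, so no analysis of how curves cross circles is needed.

**Keywords.** Location privacy, Differential privacy, Symmetric mechanisms, Circular noise functions, Symmetrization.

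## 1 Introduction

A user of a location-based service can protect her position by adding a random vector to it before sending a query. The designer of such a mechanism has to choose a density on the plane, called a noise function, that hides the position well enough without degrading the service too much. This choice is much easier if the density may be assumed circular, that is, dependent only on the length of the vector.

The main theorem of ElSalamouny and Gambs [1] justifies this assumption when the domain of locations is a disk and the loss depends only on the distance between the real and reported positions. They prove it first for (D, ε)-location privacy [1, Theorem 15]. They then extend it to ℓ-privacy [1, Theorem 23], which also covers geo-indistinguishability [3].

Their proof averages the noise function over circles, and its length has two sources. First, privacy is converted, through several intermediate results, into inequalities between values of densities. Second, the average is shown to be an admissible noise function by following its discontinuity curves across neighboring circles. We remove both. The paper is organized as follows.

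- We identify the ideas taken from earlier work (Section 2) and recall the model (Section 3).
- We prove the theorem for disks and for the whole plane, with arbitrary distinguishability and loss functions of the distance (Section 4).
- We compare the proof with earlier arguments, and show by an example why its last step needs analytic curves (Section 5).

## 2 Related Work

The theorem and the averaged density are due to ElSalamouny and Gambs [1]. So is the idea of obtaining continuity from analyticity and dominated convergence. In a sequel [2], they drop the continuity requirement on noise functions and express privacy directly in terms of noise distributions. They also extend the generality of circular functions to regions of non-zero area, under additional conditions on the distinguishability function.

Averaging a procedure over a group of symmetries is a classical device, familiar from the Hunt–Stein theorem [4]. In differential privacy, Alghamdi et al. [5] established the optimality of spherically symmetric noise in the large-composition regime.

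The closest argument to ours is the Haar symmetrization lemma of Wei, Bienstock and Polychroniadou [6, Lemma 3.3]. They apply a uniformly random orthogonal matrix to the noise, which preserves the mean squared error. Using convexity of the hockey-stick divergence, they show that it does not worsen the (ε, δ) guarantee over a ball of shifts. Our treatment of privacy and loss rests on the same idea, and we claim no novelty for it. Their lemma does not address the continuity of the resulting density.

## 3 A Framework for Location Privacy

We recall the model of [1]. We identify the plane with $\mathbb C$, so that a rotation about the origin is a multiplication by an element of the unit circle $\mathbb T$. An *analytic curve* is the image of an interval under a map $\gamma$ whose two coordinates are real-analytic.

### 3.1 Noise Functions

**Definition 1.** (Noise function) A *noise function* is a bounded probability density $F$ on $\mathbb C$ whose discontinuity points in any bounded region are covered by finitely many analytic curves. It is *circular* if $F(x)=R(|x|)$ for some function $R$, called its *radial*.

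The *symmetric mechanism* with noise function $F$ reports $i+N$ when the real location is $i$, where $N$ is a random vector with density $F$.

All sets and functions are taken to be Borel. For noise functions this is no restriction. Indeed, $F$ may be replaced by its upper semicontinuous envelope $x\mapsto\inf_{\delta>0}\sup_{|y-x|<\delta}F(y)$, which is continuous and equal to $F$ at every continuity point of $F$, and so defines the same mechanism.

### 3.2 Privacy and Utility

**Definition 2.** (ℓ-privacy) Let $\mathcal X\subseteq\mathbb C$ and $\ell:[0,\infty)\to[0,\infty]$. A density $F$ satisfies *ℓ-privacy for $\mathcal X$* if

$$P(i+N\in S)\le e^{\ell(|i-j|)}\,P(j+N\in S)\tag{1}$$

for all $S\subseteq\mathbb C$ and all $i,j\in\mathcal X$ with $\ell(|i-j|)<\infty$.

The function $\ell$ need not be monotone, continuous or subadditive. Taking $\ell(d)=\varepsilon$ for $d\le D$ and $\ell(d)=\infty$ otherwise gives (D, ε)-location privacy. Taking $\ell(d)=\varepsilon d$ gives ε-geo-indistinguishability.

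The distance between the real and reported locations is always $|N|$. The expected loss therefore takes the following form for every prior on the real location.

**Definition 3.** (Expected loss) For a loss function $L:[0,\infty)\to[0,\infty)$, the *expected loss* of $F$ is $\Psi(F,L)=E\,L(|N|)\in[0,\infty]$.

## 4 Circular Noise Functions

Besides Tonelli's theorem and the bounded convergence theorem, we use one textbook fact [7]: a real-analytic function on an interval either vanishes identically or has only isolated zeros. In particular, a non-constant one takes each value at most countably many times.

**Theorem 4** (Generality of circular noise functions [1, Theorems 15 and 23]). *Let $\mathcal X$ be an open or closed disk, or the whole plane, and let $F$ be a noise function satisfying ℓ-privacy for $\mathcal X$. Then there is a circular noise function $G$ that satisfies ℓ-privacy for $\mathcal X$ and has $\Psi(G,L)=\Psi(F,L)$ for every loss function $L$.*

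*Proof.* Translating $i$, $j$ and $S$ together leaves (1) unchanged, so we may center $\mathcal X$ at the origin. Let $\sigma$ be the uniform distribution on $\mathbb T$, and let $U\sim\sigma$ be independent of $N$. For fixed $u\in\mathbb T$, the vector $uN$ has density $x\mapsto F(\bar u x)$. By Tonelli's theorem, $UN$ has density

$$G(x)=\int_{\mathbb T}F(\bar u x)\,d\sigma(u).\tag{2}$$

This function is bounded by $\sup F$. It depends only on $|x|$ because $\sigma$ is invariant under rotations.

*Loss.* Since $|UN|=|N|$, we have $\Psi(G,L)=\Psi(F,L)$ for every $L$.

*Privacy.* Let $i,j\in\mathcal X$ with $\ell(|i-j|)<\infty$, and let $u\in\mathbb T$. The points $\bar u i$ and $\bar u j$ lie in $\mathcal X$ at distance $|i-j|$. Inequality (1) for these points and the set $\bar uS$ reads

$$P(i+uN\in S)\le e^{\ell(|i-j|)}\,P(j+uN\in S).$$

Integrating over $u$ gives (1) for $UN$.

*Continuity.* Fix a bounded open disk $B$ centered at the origin, and let the analytic curves $\gamma_1,\dots,\gamma_m$ cover the discontinuities of $F$ in $B$. Each $|\gamma_k|^2$ is real-analytic. Hence $\gamma_k$ either lies on one circle centered at the origin, or meets every such circle in at most countably many points. Let $Z$ consist of the origin and the at most $m$ circles arising in the first case.

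If $x\in B\setminus Z$, then $F$ is continuous at $\bar u x$ for all but countably many $u\in\mathbb T$. So whenever $x_n\to x$, bounded convergence in (2) gives $G(x_n)\to G(x)$. The discontinuities of $G$ in $B$ thus lie in $Z$, which is covered by finitely many analytic curves. Every bounded region lies in such a disk $B$, so $G$ is a noise function. ∎

The proof also shows that the radial of $G$ has only finitely many discontinuities in each bounded interval, which is the property of radials used in [1, Section 5].

## 5 Comparison with Earlier Proofs

### 5.1 Relation to the Original Proof

The only earlier proof of the complete statement that we know is the one in [1]. The table lists its ingredients, in the numbering of that paper, together with what replaces them here.

| Task | Proof in [1] | Proof above |
|---|---|---|
| From events to values of densities | Limits over shrinking balls (Theorems 4 and 18) | Not needed |
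| From mechanisms to noise functions | Lemma 8, Theorems 9 and 21 | Not needed |
| From noise functions to radials | The sets $\Omega_{\mathcal X,D}$ and $\Omega_{\mathcal X}$, the function $\ell_{\mathcal X}$, Corollaries 12 and 22 | Not needed |
| Privacy of the average | Integration of a pointwise inequality at an optimal angular offset | Integration of the definition |
| Continuity of the average | Tracking intersections of curves with neighboring circles | Countability on a single circle |
| Expected loss | Proposition 10 and polar coordinates | $\lvert UN\rvert=\lvert N\rvert$ |

The characterizations in the first three rows remain useful for testing a given density, but the theorem does not depend on them. Three delicate steps of the original proof also disappear.

1. The pointwise privacy inequality is derived at continuity points, and is then assumed without loss of generality at all points. This needs an argument, since a whole circle of integration may consist of discontinuities. Probabilities of events do not depend on the values at these points.
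2. The optimal angular offset presupposes that $\ell$ attains a minimum over the admissible distances between two concentric circles. An arbitrary $\ell$ need not do so. Our proof involves no minimization.
3. A discontinuity curve that meets a circle is taken to meet each sufficiently close circle, on one side, exactly once. Tangencies need separate treatment, since a tangent line meets the other nearby circles twice or not at all. Our proof looks for discontinuities only on the circle through the limit point $x$.

### 5.2 Relation to Haar Symmetrization

Compared with [6, Lemma 3.3], our privacy step uses no divergence. It also treats each distance separately, as a general $\ell$ requires. The more substantial difference is the continuity step, which does not follow from symmetrization alone. The next example shows that its finiteness conclusion fails if analytic curves are replaced by infinitely differentiable ones.

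**Example 5.** (A smooth discontinuity curve) Choose a $C^\infty$ function $h:\mathbb T\to[1,2]$ that takes distinct constant values $r_1,r_2,\dots$ on infinitely many arcs. For instance, add to $1$ a series of flat-topped bump functions with disjoint supports and sufficiently fast decreasing heights. For $r\ge0$ and $u\in\mathbb T$, set

$$F(ru)=c\,e^{-r}\bigl(1+\mathbf 1[r<h(u)]\bigr),$$

where $c$ makes $F$ a density. Then $F$ is bounded, and it is discontinuous only on the smooth closed curve $u\mapsto h(u)u$. Since $F(x)\le 2e^{|x-y|}F(y)$ for all $x,y$, it satisfies ℓ-privacy for the plane with $\ell(d)=d+\ln2$. However, the average (2) has radial

$$R(r)=c\,e^{-r}\bigl(1+\sigma\{u:h(u)>r\}\bigr),$$

which jumps at each of the infinitely many points $r_n\in[1,2]$.

## 6 Conclusion

On a disk, the generality of circular noise functions follows directly from the definitions. A random rotation of the noise preserves its length, and hence every loss that depends on distance. It also preserves privacy, because Inequality (1) is linear in the noise distribution and a centered disk is invariant under rotations. Finally, the resulting density is an admissible noise function because, apart from the origin, each analytic discontinuity curve contributes at most one discontinuity circle.
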